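\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}

\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\dd{{\rm d}}
\def\hatt{\widehat}
\def\arr{\rightarrow}
\def\half{\tfrac12}
\def\eps{\varepsilon}
\def\sumin{\sum_{i=1}^n}

\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\large\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf A Note on the Hjort--Walker Theorem \\ for Kernel Density Estimators}
\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}
{\sc Abstract.} \small We give a short proof of the theorem of Hjort and
Walker that the distribution function of a kernel density estimator with
bandwidth $an^{-1/5}$ misses the usual confidence intervals around the
empirical distribution function, with probability tending to one, at each
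point where the density has a nonzero derivative. The kernel may be any
symmetric density with finite variance. The proof uses a reflection and
Chebyshev's inequality, and expands neither the bias nor the variance.
\end{quote}

\section{Introduction}

The standard advice in kernel density estimation is to use a bandwidth
proportional to $n^{-1/5}$ for a sample of size $n$. Hjort and Walker (2001)
showed that this advice conflicts with the usual confidence statements about
the cumulative distribution function (cdf). At any point where the density
has nonzero slope, the integrated estimator is outside the confidence
intervals around the empirical cdf with probability tending to one. Their
proof expands the mean and the variance of the difference between the two
cdfs. As Mildenberger (2011) records, the conflict was also noticed by Davies
(1995) and by Eggermont and LaRiccia (1996). Mildenberger's own analysis,
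which extends that of Eggermont and LaRiccia, provides a second route,
through a uniform bias expansion and the law of the iterated logarithm for
the empirical cdf.

This note gives a proof without expansions or limit theorems. Smoothing
carries part of the mass of each observation across a given point, and two
observations in mirror positions send equal amounts in opposite directions.
If the density slopes, one side is more heavily populated than the other, and
there is a net flow. A crude lower bound for this flow is all that is needed.

The data $X_1,X_2,\ldots$ are independent draws from a density $f$ with cdf
$F$, and $F_n$ is the empirical cdf of the first $n$ of them. The two standard
confidence sets are the Kolmogorov--Smirnov band
\begin{equation}\label{eq:ks}
F_n(x)\pm c_n/\sqrt n
\end{equation}
and the binomial interval
\begin{equation}\label{eq:bin}
F_n(x)\pm d_n\{F_n(x)(1-F_n(x))\}^{1/2}/\sqrt n,
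\end{equation}
the latter used either pointwise or simultaneously over a central range of
$x$. At a fixed confidence level, $c_n$ and $d_n$ have finite positive limits,
so both half-widths are $O(n^{-1/2})$.

Throughout, the kernel $k$ is a symmetric probability density with cdf $K$
and with $k_2=\int u^2k(u)\,\dd u$ finite. The kernel density estimator with
bandwidth $h$ has cdf
$$\hatt F_h(x)=n^{-1}\sumin K((x-X_i)/h),$$
and we write $Z_n(x)=n^{1/2}\{\hatt F_h(x)-F_n(x)\}$. Section 2 contains the
theorem and its complete proof. Section 3 adds some complements, and
Section 4 compares the proof with the earlier ones.

\section{The result}

We state the theorem with the conditions $k_2<\infty$ and $f'(x)\ne0$ made
explicit; Hjort and Walker bring them in during their proof. Nothing is
assumed about the density away from $x$.

\smallskip
{\it Theorem.} Let $k$ be a symmetric density with $k_2<\infty$, let $h=h_n$
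be nonrandom with $n^{1/5}h\arr a\in(0,\infty)$, and suppose that $f'(x)$
exists and is nonzero. Then
$$P\{|Z_n(x)|\le r_n\}\arr0\quad\text{for every sequence }r_n=o(n^{1/10}).$$
Hence, with probability tending to one, $\hatt F_h(x)$ is outside any interval
whose endpoints are within $O_P(n^{-1/2})$ of $F_n(x)$. In particular it is
outside \eqref{eq:ks} and \eqref{eq:bin}, and $\hatt F_h$ leaves every
simultaneous band of these types whose range includes $x$.

\smallskip
Proof. We have $Z_n(x)=n^{-1/2}\sumin A_i$, where
$A_i=K((x-X_i)/h)-I\{X_i\le x\}$. Put $w(u)=1-K(u)=K(-u)$. An observation at
distance $t$ from $x$ has $A_i=w(t/h)$ if it lies to the right of $x$, and
$A_i=-w(t/h)$ otherwise. Therefore $|A_i|\le\half$, which gives
$\Var\,Z_n(x)\le\frac14$, and
\begin{equation}\label{eq:fold}
\E A_i=\int_0^\infty w(t/h)\{f(x+t)-f(x-t)\}\,\dd t.
\end{equation}

Let $b=|f'(x)|$. We take $f'(x)>0$; in the other case, argue with $-A_i$.
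Since $\{f(x+t)-f(x-t)\}/t\arr2b$ as $t\downarrow0$, the difference in braces
is at least $bt$ on some interval $(0,\delta]$. The part of \eqref{eq:fold}
beyond $\delta$ is at least $-w(\delta/h)$, because $w$ is nonincreasing and
$f$ is a density. For $h\le\delta$, dropping the nonnegative part between $h$
and $\delta$ leaves
\begin{equation}\label{eq:lower}
\E A_i\ge bh^2\int_0^1uw(u)\,\dd u-w(\delta/h).
\end{equation}
The integral is positive, as $w$ is continuous with $w(0)=\half$. The last
term is $o(h^2)$, as $u^2w(u)\le\int_u^\infty v^2k(v)\,\dd v\arr0$ when
$u\arr\infty$. So $\E Z_n(x)=n^{1/2}\E A_1\ge\gamma n^{1/10}$ for some
$\gamma>0$ and all large $n$, and Chebyshev's inequality gives, for large $n$,
$$P\{|Z_n(x)|\le r_n\}\le\frac{1}{4(\gamma n^{1/10}-r_n)^2}\arr0.$$
For the statement about intervals, take $r_n=n^{1/20}$. \qed

\smallskip
In words, observations within a distance of order $h$ from $x$ are more
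frequent on one side than on the other, by a proportion of order $h^2$. This
imbalance, of order $n^{-2/5}$, exceeds the standard deviation of any average
of $n$ independent variables bounded by $\half$. If the kernel has bounded
support, the last term in \eqref{eq:lower} vanishes for small $h$, and the
tail estimate can be omitted as well.

\section{Some Complements and Further Results}

\subsection{The exact drift.}

The identity \eqref{eq:fold} also yields the constant found by Hjort and
Walker. Keep the assumptions of the theorem. By Fubini's theorem,
$\int_0^\infty uw(u)\,\dd u=k_2/4$. Given $\eps>0$, choose $\delta$ so that
$|f(x+t)-f(x-t)-2f'(x)t|\le\eps t$ on $(0,\delta]$. Splitting \eqref{eq:fold}
at $\delta$ gives
$$\Bigl|h^{-2}\E A_i-2f'(x)\int_0^{\delta/h}uw(u)\,\dd u\Bigr|
  \le\eps k_2/4+h^{-2}w(\delta/h),$$
and so $h^{-2}\E A_i\arr\half k_2f'(x)$.

The inequality of Hoeffding (1963) states that independent variables
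$A_1,\ldots,A_n$ with values in an interval of length one satisfy
$$P\Bigl\{\Bigl|n^{-1/2}\sumin(A_i-\E A_i)\Bigr|\ge s\Bigr\}\le2\exp(-2s^2)
  \quad\text{for }s>0.$$
With $s=(\log n)^{1/2}$ these bounds are summable, and the Borel--Cantelli
lemma shows that
$$n^{-1/10}Z_n(x)\arr\half k_2a^2f'(x)\quad\text{almost surely}.$$
Thus, with probability one, $\hatt F_h(x)$ belongs to \eqref{eq:ks} or
\eqref{eq:bin} for only finitely many $n$.

\subsection{The role of the slope condition.}

A pointwise statement needs some condition on $x$. If $f$ is symmetric about
$x$, then \eqref{eq:fold} vanishes, and
$\E Z_n(x)^2=\E\,w(|X_1-x|/h)^2\arr0$ by bounded convergence. In that case
$\hatt F_h(x)$ is inside \eqref{eq:ks} and \eqref{eq:bin} with probability
tending to one; compare Section 3.1 of Hjort and Walker (2001).

For the band \eqref{eq:ks} taken over the whole line, on the other hand, no
condition on the distribution is needed, not even the existence of a density.
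This follows from a separate argument, in which the smoothing is repeated.
Write $\|g\|=\sup_x|g(x)|$.

\smallskip
{\it Proposition.} Let the data be independent with an arbitrary common cdf
$F$, let $k$ be a symmetric density with $k_2<\infty$, and let $G$ be the
convolution of $F$ with the ${\rm N}(0,k_2)$ distribution. With probability
one, for every positive sequence $h=h_n\arr0$,
$$\liminf_{n\arr\infty}h^{-2}\|\hatt F_h-F_n\|\ge\|G-F\|>0.$$

\smallskip
Proof. The linear operator $Sg(x)=\int g(x-hu)k(u)\,\dd u$ satisfies
$\|Sg\|\le\|g\|$ and $SF_n=\hatt F_h$. With $m=\lfloor h^{-2}\rfloor$,
\begin{equation}\label{eq:tele}
\|S^mF_n-F_n\|=\Bigl\|\sum_{j=0}^{m-1}S^j(\hatt F_h-F_n)\Bigr\|
  \le h^{-2}\|\hatt F_h-F_n\|.
\end{equation}
By the Glivenko--Cantelli theorem, almost every data sequence has
$\|F_n-F\|\arr0$; fix such a sequence. Now $S^mF_n$ is the convolution of
$F_n$ with the law of $h(U_1+\cdots+U_m)$, where the $U_j$ are independent
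with density $k$. Since $mh^2\arr1$, this law tends to ${\rm N}(0,k_2)$ by the
central limit theorem. Thus $S^mF_n$ tends weakly to the continuous cdf $G$,
and $S^mF_n(x)-F_n(x)\arr G(x)-F(x)$ for every $x$. Together with
\eqref{eq:tele} this proves the first inequality. Finally, if $F$ has
characteristic function $\varphi(t)$, then $G$ has
$\varphi(t)\exp(-\half k_2t^2)$. The two differ for small $t\ne0$, so
$G\ne F$. \qed

\smallskip
Consequently, if $h\arr0$ and $nh^4\arr\infty$ almost surely, then
$\|Z_n\|\arr\infty$ almost surely, and $\hatt F_h$ leaves the band
\eqref{eq:ks} somewhere for all large $n$. Here the bandwidth may depend on
the data.

\section{Discussion}

Hjort and Walker (2001) start from the same variables $A_i$. They transform
three integrals by partial integration, apply Taylor expansions to the mean
and the variance, and examine the kernel constants that appear. The
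boundedness of the $A_i$ enters only later in their paper, in checking a
Lindeberg condition. Using it to bound the variance is a routine shortcut,
but that alone would leave the partial integration for the mean and the Taylor
expansion of $F$, whose remainder must be controlled over the whole support of
the kernel. The identity \eqref{eq:fold} removes these steps too. When the two
terms of $A_i$ are kept together they form an odd function of $X_i-x$, so
$F(x)$ and $f(x)$ never appear, and the integrand has a fixed sign near zero.
The definition of the derivative then gives the required bound.

The route in Mildenberger (2011, Lemmas 2.2 and 3.1 and Theorem 3.1) replaces
$\hatt F_h-F_n$ by $\E\hatt F_h-F$, at the cost of a multiple of $\|F_n-F\|$.
That step is brief, but it rests on a rate of convergence for the
Kolmogorov--Smirnov statistic and on a bias expansion, stated there for $f$,
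$f'$ and $f''$ integrable. Neither ingredient is used in Section 2. The longer
arguments do serve further purposes. Hjort and Walker need their variance
formula for a normal approximation to $Z_n(x)$, and Mildenberger also treats
kernels of higher order, whereas \eqref{eq:lower} relies on $k\ge0$.

The devices used here are classical. Folding an integral about a point and
cutting it at a fixed distance is familiar from proofs of Fej\'er's theorem.
The telescoping bound \eqref{eq:tele} for convolution operators is the one in
Trotter's (1959) proof of the central limit theorem. The idea of iterating an
operator to show that it cannot approximate too quickly comes from saturation
theory; see Micchelli (1973). The contribution of this note is their
application to the theorem of Hjort and Walker.

\section*{References}

\begin{description}

\item
{\sc Davies, P.L.} (1995). Data features.
{\it Statistica Neerlandica} {\bf 49}, 185--245.

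\item
{\sc Eggermont, P.P.B. \& LaRiccia, V.N.} (1996). A simple and effective
bandwidth selector for kernel density estimation.
{\it Scandinavian Journal of Statistics} {\bf 23}, 285--301.

\item
{\sc Hjort, N.L. \& Walker, S.G.} (2001). A note on kernel density estimators
with optimal bandwidths. {\it Statistics and Probability Letters} {\bf 54},
153--159. Section numbers refer to arXiv:2604.14181.

\item
{\sc Hoeffding, W.} (1963). Probability inequalities for sums of bounded
random variables. {\it Journal of the American Statistical Association}
{\bf 58}, 13--30.

\item
{\sc Micchelli, C.A.} (1973). The saturation class and iterates of the
Bernstein polynomials. {\it Journal of Approximation Theory} {\bf 8}, 1--18.

\item
{\sc Mildenberger, T.} (2011). The discrepancy principle for choosing
bandwidths in kernel density estimation. arXiv:1104.2190.

\item
{\sc Trotter, H.F.} (1959). An elementary proof of the central limit theorem.
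{\it Archiv der Mathematik} {\bf 10}, 226--234.

\end{description}

\end{document}
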